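# Subsampling Can Remove the Cost of Measurement Errors in Big Data Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that error-prone covariates are recorded for $n$ units and that responses can be measured for only $r$ of them. Existing corrected subsampling estimators lose precision as the measurement errors grow. We show that for bounded covariates this loss is avoidable. Whenever $r\to\infty$ and $r/n\to0$, an exponentially tilted subsampling algorithm attains the covariance of the A-optimal experiment on the *true* covariates. No procedure has a smaller limiting minimax risk, even if it observes those covariates exactly. The covariate distribution and its support are unknown. The errors may have any known distribution with an everywhere finite moment generating function, or an unknown sub-Gaussian distribution if a replicate is available. They may also be normal with unknown covariance and no replicates. For normal errors and covariate densities bounded above and below, the excess minimax risk has exact order $\{\log(n/r)\}^{-1/2}$ if the error covariance is known and $\{\log(n/r)\}^{-1/4}$ if it is not. Among log-concave errors, our tail condition is necessary. We also find the limiting minimax risk for heavier-tailed errors such as the Laplace.

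## 1 Introduction

Large databases often hold cheap but inaccurate measurements of covariates for far more units than can be followed up. An analyst must then decide which responses to collect and how to correct for the inaccuracy. These two decisions are usually made in sequence: a corrected estimator is fixed, and the sampling probabilities are tuned to it. This leaves open how much of the resulting loss is forced by the measurement errors.

For exactly observed covariates, Ma et al. (2015) analyzed leverage sampling, and Wang et al. (2018) and Ai et al. (2021) derived A-optimal sampling probabilities. Wang et al. (2017) studied selection under a budget on responses. Wang et al. (2019) introduced IBOSS, which retains extreme covariate values. Yang et al. (2026) obtained nearly optimal subdata from bounded approximate designs.

For models with measurement errors, Fuller (1987) and Carroll et al. (2006) describe the standard corrections, and Bickel and Ritov (1987) treat efficient estimation from a random sample. Konstantinou and Dette (2015) developed optimal designs for classical errors. In the linear case, their likelihood-based covariance has $\sigma^2+\beta^T\Sigma\beta$ in place of the response variance $\sigma^2$, where $\Sigma$ is the error covariance. The closest work to ours is Ju et al. (2024), who combined the corrected likelihood of Nakamura (1990) with inverse probability weighting and found the best probabilities for that estimator.

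Our construction also draws on older ideas. Wald (1940) estimated a slope from group means, and Neyman and Scott (1951) showed that grouping by the observed covariate is generally inconsistent. MacMahon et al. (1990) formed groups from a first measurement and located them with a second. Berglund et al. (2007) took replicates from subjects with extreme first measurements. Cumulant generating functions are a classical identification tool (Geary, 1942; Reiersøl, 1950; Ben-Moshe, 2021).

This paper optimizes over sampling rules and estimators together. For bounded covariates and light-tailed errors, the limiting minimax risk is exactly that of the problem without measurement errors. For normal errors this remains true when their covariance is unknown. To our knowledge, neither statement was known before. The reason is that a record with a very extreme observed covariate nearly reveals its true covariate, which must lie at the edge of the support.

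Section 2 gives the model and the error-free benchmark. Section 3 presents the algorithm and its properties. Section 4 gives lower bounds, the exact orders of the excess risk, and the results for heavier tails. Section 5 concludes, and all proofs are in Appendix A.

## 2 Linear Model with Measurement Errors and a Response Budget

### 2.1 Model

Consider independent, identically distributed records satisfying
$$
y_i=\alpha+X_i^T\beta+\epsilon_i,\qquad W_i=X_i+U_i,\qquad i=1,\dots,n. \tag{1}
$$
Here $X_i\in\mathbb R^p$ has distribution $F$, and $X_i,U_i,\epsilon_i$ are mutually independent, with $EU=0$, $E\epsilon=0$ and $E\epsilon^2=\sigma^2$. The parameter $\theta=(\alpha,\beta^T)^T$ lies in a compact convex set $\Theta$ with nonempty interior. Write
$$
z(x)=(1,x^T)^T,\qquad v^{\otimes2}=vv^T,\qquad L=\log(n/r).
$$
All limits are taken with $p$ fixed, $r\to\infty$ and $r/n\to0$.

A *procedure* observes $W_1,\dots,W_n$ and an independent random seed. It requests at most $r$ responses, one after another, and returns an estimate of $\theta$. Each request may depend on everything seen so far.

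**Example 1.** Let $X$ be uniform on $[-1,1]$, $U\sim N(0,0.4)$ and $\beta=\sigma=1$. With uniform subsampling, the corrected least squares slope has asymptotic variance $10.68/r$. Instead, draw half of the subsample with probabilities proportional to $e^{tW_i}$ and half with probabilities proportional to $e^{-tW_i}$. In these groups $X$ has limiting mean $\pm m(t)$ and variance $m'(t)$, where $m(t)=\coth t-1/t$. The group means of $X$ can be estimated from all $n$ values $W_i$ with negligible error. The slope through the two group means then has asymptotic variance
$$
\frac{\sigma^2+\beta^2m'(t)}{r\,m(t)^2}.
$$
This is $2.44/r$ at $t=3$ and $1.62/r$ at $t=5$. As $t\to\infty$ it tends to $1/r$, the variance of the ideal experiment at $X=\pm1$.

### 2.2 The error-free benchmark

**Assumption 1.** The support of $F$ is compact, and its convex hull $K$ satisfies $B(x_0,\rho)\subset K\subset B(0,R)$ for some $x_0$ and some $\rho,R>0$.

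Here $B(x,a)$ is the closed ball with center $x$ and radius $a$. Discrete, continuous and mixed covariates are all allowed.

For a probability measure $\xi$, let $M(\xi)=\int z(x)^{\otimes2}\xi(dx)$. For a compact set $A$, let $\Phi(A)$ be the minimum of $\operatorname{tr}M(\xi)^{-1}$ over measures $\xi$ on $A$, with value $\infty$ at singular matrices. We use the following form of the equivalence theorem.

**Lemma 1** (Kiefer, 1974). *Let $\mathcal M$ be a compact convex set of positive semidefinite matrices containing a nonsingular one. Then $\operatorname{tr}M^{-1}$ has a unique minimizer $M_0$ in $\mathcal M$. It is characterized by $\operatorname{tr}(M_0^{-2}M)\le\operatorname{tr}M_0^{-1}$ for all $M\in\mathcal M$.*

Let $\Phi_*=\Phi(K)$, attained at the matrix $M_*$. Lemma 1 gives
$$
\phi(x):=\|M_*^{-1}z(x)\|^2\le\Phi_*,\qquad x\in K. \tag{2}
$$
An experimenter who could set the true covariates anywhere in $K$ would obtain asymptotic covariance $\sigma^2M_*^{-1}/r$ from the A-optimal design.

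## 3 Optimal Subsampling Based on Exponential Tilting

### 3.1 Tilted subsampling algorithm

We consider three scenarios.

- **(K)** The distribution of $U$ is known.
- **(R)** A replicate $W_i'=X_i+U_i'$ is observed for each unit. The $U_i'$ are i.i.d., independent of all other variables, and have mean zero and finite variance. Both error distributions are unknown.
- **(G)** $U\sim N(0,\Sigma)$, with $\Sigma$ unknown and possibly singular. There are no replicates.

For $t\in\mathbb R^p$, define
$$
\pi_i(t)=\frac{e^{t^TW_i}}{\sum_{j=1}^n e^{t^TW_j}},\qquad \bar g(t)=\sum_{i=1}^n\pi_i(t)g_i,
$$
where $g_i$ is any quantity attached to record $i$. Let $\Lambda(t)=\log Ee^{t^TU}$ and $m(t)=E(Xe^{t^TX})/Ee^{t^TX}$. Since $e^{t^TW}=e^{t^TX}e^{t^TU}$, tilting keeps $X$ and $U$ independent and moves their means to $m(t)$ and $\nabla\Lambda(t)$.

**Algorithm 1** (Tilted subsampling). The input is a positive integer $T$. In (K) and (R), set $S=T$ and $r_0=0$. In (G), set $S=\sqrt T$ and $r_0=\lceil r/\sqrt T\rceil$. Let $k_0=(p+1)(p+2)/2$, $r_1=r-pr_0-k_0$ and $\mathcal T_S=\{t\in\mathbb Z^p:\|t\|\le S\}$. Let $e_1,\dots,e_p$ be the coordinate vectors.

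1. **Locate.** Compute
$$
\hat x(t)=\begin{cases}\bar W(t)-\nabla\Lambda(t)&\text{in (K)},\\ \overline{W'}(t)&\text{in (R)},\\ \bar W(t)-\hat\Sigma t&\text{in (G)},\end{cases}
\qquad \hat\Sigma=\frac1T\big[\bar W(Te_1),\dots,\bar W(Te_p)\big].
$$
2. **Design.** Find probabilities $\xi_t$ on $\mathcal T_S$ that minimize $\operatorname{tr}\hat M^{-1}$, where $\hat M=\sum_t\xi_tz(\hat x(t))^{\otimes2}$. By Carathéodory's theorem, we may take at most $k_0$ of them to be nonzero.
3. **Subsample.** Independently and with replacement, draw $\lceil r_1\xi_t\rceil$ records from $\pi(t)$ for each $t\in\mathcal T_S$, and $r_0$ records from each $\pi(Te_j)$. Let $t_k$ and $y_k^*$ be the tilt and the response of draw $k$.
4. **Estimate.** Regress $y_k^*$ on $z_k=z(\hat x(t_k))$ by ordinary least squares. In (G), include $t_k$ as an additional regressor. Let $\tilde\theta$ be the coefficient of $z_k$, and return its projection $\hat\theta$ onto $\Theta$.

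If a step is undefined, return a fixed point of $\Theta$. The algorithm requests at most $r$ responses, all in one batch. In (G), the extra regressor absorbs the error of $\hat\Sigma$. Its coefficient is determined precisely by the few draws at the much larger tilts $Te_j$.

### 3.2 Asymptotic properties

**Assumption 2.** $E\epsilon^4<\infty$.

**Assumption 3.** $Ee^{t^TU}<\infty$ for every $t\in\mathbb R^p$.

**Assumption 4.** $T\le\sqrt L$ and $Ee^{3T\|U\|}\le e^{L/4}$.

Assumption 4 keeps the effective size of each tilted pool far above $r$. Under Assumption 3, the largest integer satisfying it tends to infinity, and it can be computed in (K). For sub-Gaussian errors of any scale, $T=\lfloor L^{1/3}\rfloor$ satisfies it for large $n$. This choice needs no knowledge of the scale in (R) or (G).

Let $h_A(u)=\max_{x\in A}u^Tx$, and measure how closely tilting reaches the boundary of $K$ by
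$$
d(S)=\sup_{\|u\|=1}\{h_K(u)-u^Tm(Su)\}.
$$

**Theorem 1.** *Let Assumptions 1–4 hold in any of the three scenarios, and put $\eta=d(S)+S^{-1}+r^{-1}$. There are $c,C>0$ such that, if $\eta\le c$,*
$$
\sup_{\theta\in\Theta}\,rE\|\hat\theta-\theta\|^2\le\sigma^2\Phi_*+C\eta .
$$
*The constants depend only on $p,R,\rho,\Theta$ and upper bounds for $E\epsilon^4$ and, in (R), $E\|U'\|^2$. Moreover, $\eta\to0$ as $T,r\to\infty$.*

**Theorem 2.** *Under the conditions of Theorem 1, let $T\to\infty$ and let $\theta$ be interior to $\Theta$. Then*
$$
\sqrt r(\hat\theta-\theta)\xrightarrow{d}N(0,\sigma^2M_*^{-1}).
$$
*If $\hat V$ is the usual least squares covariance estimate for $\tilde\theta$ from Step 4, then $r\hat V\to\sigma^2M_*^{-1}$ in probability.*

**Remark 1.** The limit involves neither $\beta$ nor the distribution of $U$, and $n/r$ may diverge arbitrarily slowly. For comparison, Theorems 2 and 3 of Ju et al. (2024) give the limiting normalized variance trace $(E\|Z\|)^2-\|EZ\|^2$, where
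$$
Z=\{Ez(X)^{\otimes2}\}^{-1}z(W)(\epsilon-\beta^TU).
$$
If $U\sim N(0,\sigma_u^2I)$, $p\ge2$ and $\beta\ne0$, this grows like $\sigma_u^4$ as $\sigma_u\to\infty$, because the limit of $Z/\sigma_u^2$ has no fixed direction. The gain from Algorithm 1 is therefore unbounded, although their probabilities use all $n$ responses.

## 4 Minimax Risk of Subsampling with Measurement Errors

Throughout this section $\epsilon$ is normal and $\sigma>0$. For a class $\mathcal P$ of models, define
$$
\mathcal R(\mathcal P)=\inf_{\text{procedures}}\ \sup_{\mathcal P}\ rE\|\hat\theta-\theta\|^2 .
$$
Write $\mathcal R_F$ for this risk when $F$ and the error distributions are known and only $\theta\in\Theta$ varies.

### 4.1 Optimality and the order of the excess risk

**Theorem 3.** *Under Assumption 1, $\mathcal R_F\ge\sigma^2\Phi_*-C/r$, with $C$ independent of $n$ and $r$. This remains true if procedures also observe every $X_i$ and every replicate.*

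Thus Algorithm 1 is asymptotically minimax, with the exact constant, in all three scenarios. Knowledge of $\Sigma$ matters only in the next term.

Let $F_0$ have a density on a convex body $K$ that lies between two positive constants. Let $\Phi_*=\Phi(K)$ and fix $\Sigma_0\succ0$. Define $\mathcal P_n^G$ as the class of models (1) in which

- $\theta\in\Theta$, and $\epsilon$ is normal with variance at most $\sigma^2$;
- $X$ can be coupled with $X^0\sim F_0$ so that $\|X-X^0\|\le1/L$;
- $U\sim N(0,\Sigma)$ for some $\Sigma\preceq\Sigma_0$.

Let $\mathcal P_n^K$ be the subclass with $\Sigma=\Sigma_0$. We allow $F$ to vary slightly because, with $F$ known, the $W_i$ alone would determine $\Sigma$ at rate $n^{-1/2}$.

**Theorem 4.** *If $(\log n)^7\le r=o(n)$, then*
$$
\mathcal R(\mathcal P_n^K)-\sigma^2\Phi_*\asymp L^{-1/2},\qquad
\mathcal R(\mathcal P_n^G)-\sigma^2\Phi_*\asymp L^{-1/4}.
$$
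*Algorithm 1 attains both orders with $T=\lfloor c\sqrt L\rfloor$, for a small constant $c$ depending on $\Sigma_0$.*

**Remark 2.** Selecting badly measured records is necessary. For $F=F_0$ and $\Sigma=\Sigma_0$, inequalities (A9) and (A10) below show that the excess risk of any procedure is at least
$$
\frac cr\,E\sum_{k=1}^r\frac1{1+\|W_{i_k}\|}-\frac Cr .
$$
Here $i_1,\dots,i_r$ are the selected records, and $E$ includes a fixed prior on $\theta$. Since $X$ is bounded, an efficient procedure must spend almost all of its budget on records whose errors exceed any given constant.

### 4.2 Errors with heavier tails

Assumption 3 is the exact dividing line among log-concave errors.

**Theorem 5.** *Let $U$ have a log-concave density. Then $\mathcal R_F\to\sigma^2\Phi_*$ for every $F$ satisfying Assumption 1 if and only if Assumption 3 holds. If it fails and $F$ is uniform on the unit ball, then $\liminf\mathcal R_F>\sigma^2\Phi_*$, however fast $n$ grows.*

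When the errors do have a cost, it can still be identified. Let $J_\theta(w)$ be the Fisher information for $\theta$ in the distribution of $y$ given $W=w$, with $F$ known. Define
$$
\Psi_F(\theta)=\inf\Big\{\operatorname{tr}\big[E\,g(W)J_\theta(W)\big]^{-1}:\ g\ge0,\ Eg(W)=1\Big\}.
$$

**Theorem 6.** *Suppose that $\sigma$ and the distribution of $U$ are known, that $U$ has moments of all orders, and that its characteristic function has no real zero. Then, under Assumption 1,*
$$
\mathcal R_F\to\sup_{\theta\in\Theta}\Psi_F(\theta).
$$
*A single procedure that does not use $F$ attains this limit for every such $F$.*

Theorem 6 covers Laplace and logistic errors. For these errors too, ignorance of the covariate distribution costs nothing in the limit.

## 5 Conclusion and discussion

For bounded covariates and light-tailed errors, a large pool of noisy measurements is asymptotically as useful as experimental control of the true covariates. For normal errors this requires no replicates, validation data or knowledge of the error covariance.

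The results have limits. Theorem 4 shows that the last part of the gain comes slowly for every procedure, although Example 1 shows that moderate tilts give much of it. The method relies on the independence of $U$ and $X$ far into the tails. The grid in Algorithm 1 has order $S^p$ points, so the algorithm saves responses rather than computing time. We have not studied its finite-sample behavior numerically. Unbounded covariates, growing dimension, nonlinear models and the exact constants in Theorem 4 are not treated here.

## Appendix A

Constants $c,C>0$ may change from line to line. We repeatedly use the following fact. If $M\succ0$, $\operatorname{tr}M^{-1}\le C$, $M'$ is symmetric, and $\|M'-M\|\le\delta$ with $\delta$ small, then $M'\succeq(1-C\delta)M$. Hence
$$
\operatorname{tr}M'^{-1}\le\operatorname{tr}M^{-1}+C'\delta. \tag{A1}
$$

**Lemma 2.** *Under Assumption 1, $\Phi_*\le C$. If $A$ is compact, $\delta\le c$, and $h_A(u)\ge h_K(u)-\delta$ for all unit vectors $u$, then $\Phi(A)\le\Phi_*+C\delta$.*

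*Proof.* The uniform design on $B(x_0,\rho)$ gives the first claim. Replacing a design point by a distribution with that mean increases $M(\xi)$ in the Loewner order, so $\Phi(A)=\Phi(\operatorname{conv}A)$. By hypothesis, each point of $K$ is within $\delta$ of $\operatorname{conv}A$. Projecting an optimal design on $K$ onto $\operatorname{conv}A$ changes its matrix by at most $C\delta$. Apply (A1). ∎

**Lemma 3.** *Under Assumption 1:*

1. *$d(S)\to0$ as $S\to\infty$.*
2. *For each unit vector $u$, some $t\in\mathcal T_S$ satisfies $h_K(u)-u^Tm(t)\le Cd(S)$.*
3. *If $q_t$ is the density on $K$ proportional to $e^{t^Tx}$, then $\int\{h_K(t)-t^Tx\}q_t(x)\,dx\le p$.*

*Proof.* (1) By compactness, $\nu(\delta)=\inf_{x\in\operatorname{supp}F}F\{B(x,\delta)\}>0$ for each $\delta>0$. Convexity of the cumulant generating function gives
$$
Su^Tm(Su)\ge\log Ee^{Su^TX}\ge S\{h_K(u)-\delta\}+\log\nu(\delta).
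$$
Thus $\limsup d(S)\le\delta$ for every $\delta>0$.

(2) Round each coordinate of $Su$ toward zero to obtain $t$. The $t$-tilt of $F$ has density at most $e^{2R\sqrt p}$ with respect to the $Su$-tilt. Integrate the nonnegative function $h_K(u)-u^Tx$.

(3) Let $x^*$ maximize $t^Tx$ over $K$. The function
$$
a\mapsto a^p\int_Ke^{at^T(x-x^*)}dx=\int_{a(K-x^*)}e^{t^Tx}dx
$$
is nondecreasing for $a>0$, because $K-x^*$ is convex and contains $0$. Take its logarithmic derivative at $a=1$. ∎

For a given $t$, let $V=U-\nabla\Lambda(t)$ in (K) and (G), and let $V=U'$ in (R). Define
$$
g=\big(X-m(t),\,V,\,\epsilon,\,X\epsilon,\,\epsilon^2-\sigma^2\big),\qquad \Delta=\max_{t\in\mathcal T_T}\|\bar g(t)\|.
$$

**Lemma 4.** *Under Assumptions 1–4, there is an event $\mathcal E$, determined by the $n$ complete records, on which $\Delta\le e^{-L/8}$, and such that*
$$
P(\mathcal E^c)\le Ce^{-L/4}/r,\qquad E(\Delta^21_{\mathcal E})\le Ce^{-L/2}/r.
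$$

*Proof.* Fix $t\in\mathcal T_T$ and let $\omega_i=e^{t^TW_i}/Ee^{t^TW}$. Then $E\omega=1$, and independence gives $E(\omega g)=0$. Since $\Lambda\ge0$, we have $\omega\le e^{2RT+T\|U\|}$. For unit $u$, convexity and Assumption 4 give
$$
u^T\nabla\Lambda(t)\le\Lambda(t+u)-\Lambda(t)\le L/4.
$$
Also $\|U\|^2\le2e^{T\|U\|}$. Therefore
$$
E\{\omega^2(1+\|g\|^2)\}\le CL^2e^{4R\sqrt L+L/4}.
$$
Since $|\mathcal T_T|\le(3\sqrt L)^p$ and $n=re^L$,
$$
\sum_{t\in\mathcal T_T}E\Big\{\Big(\frac1n\sum_i\omega_i-1\Big)^2+\Big\|\frac1n\sum_i\omega_ig_i\Big\|^2\Big\}\le\frac{Ce^{-L/2}}r .
$$
Let $\mathcal E$ be the event that $\Delta\le e^{-L/8}$ and $n^{-1}\sum_i\omega_i\ge1/2$ for all $t\in\mathcal T_T$. Both claims follow from $\bar g(t)=\sum_i\omega_ig_i/\sum_i\omega_i$ and Markov's inequality. ∎

### Proof of Theorem 1

Work on $\mathcal E$. Since $S\le\sqrt L$, we have $\Delta\le e^{-L/8}\le C\eta$. Let $E^*$ denote expectation over the draws, given the $n$ complete records.

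*Step 1: the group means.* In (K) and (R), $\hat x(t)=\bar X(t)+\bar V(t)$. In (G),
$$
\hat x(t)=\bar X(t)+\bar V(t)-(\hat\Sigma-\Sigma)t,\qquad \hat x(Te_j)=0.
$$
The columns of $\hat\Sigma-\Sigma$ are $\{\bar X(Te_j)+\bar V(Te_j)\}/T$, so $\|\hat\Sigma-\Sigma\|\le C/T$. Since $S/T=1/S$ in (G), all three scenarios satisfy
$$
\|\hat x(t)-\bar X(t)\|+\|\hat x(t)-m(t)\|\le C\eta,\qquad t\in\mathcal T_S. \tag{A2}
$$
Put $\gamma=(\hat\Sigma-\Sigma)^T\beta$ in (G) and $\gamma=0$ otherwise. For all $t\in\mathcal T_T$ we have the exact identity
$$
\bar y(t)=\theta^Tz(\hat x(t))+\gamma^Tt+b(t),\qquad b(t)=\bar\epsilon(t)-\beta^T\bar V(t), \tag{A3}
$$
where $|b(t)|\le C\Delta$. By (A2), Lemma 3(2) and Lemma 2,
$$
\operatorname{tr}\hat M^{-1}\le\Phi_*+C\eta. \tag{A4}
$$

*Step 2: the true covariates are nearly constant within the chosen groups.* Let $\Gamma(t)=\sum_i\pi_i(t)\{X_i-\bar X(t)\}^{\otimes2}$, and put
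$$
M_1=\sum_t\xi_tz(\bar X(t))^{\otimes2},\qquad M_2=\sum_t\xi_t\sum_i\pi_i(t)z(X_i)^{\otimes2}.
$$
Then $M_2-M_1=\operatorname{diag}\{0,\sum_t\xi_t\Gamma(t)\}\succeq0$. Moreover, $M_2$ is the matrix of a design on $K$. By (A1), (A2) and (A4),
$$
\Phi_*\le\operatorname{tr}M_2^{-1}\le\operatorname{tr}M_1^{-1}\le\Phi_*+C\eta. \tag{A5}
$$
Convexity of $M\mapsto\operatorname{tr}M^{-1}$ and the bound $\|M_2\|\le1+R^2$ give
$$
\operatorname{tr}M_1^{-1}-\operatorname{tr}M_2^{-1}\ge\operatorname{tr}\{M_2^{-2}(M_2-M_1)\}\ge c\sum_t\xi_t\operatorname{tr}\Gamma(t).
$$
Rounding and the tilts $Te_j$ add at most $k_0+pr_0\le Cr\eta$ draws, each with $\operatorname{tr}\Gamma\le R^2$. Hence
$$
\|M_2-M_1\|\le C\eta,\qquad\sum_k\operatorname{tr}\Gamma(t_k)\le Cr\eta. \tag{A6}
$$

*Step 3: the regression weights.* Let $G_{11}=\sum_kz_k^{\otimes2}$, $G_{12}=\sum_kz_kt_k^T$ and $G_{22}=\sum_kt_k^{\otimes2}$. Set $Q=G_{12}G_{22}^{-1}$ in (G) and $Q=0$ otherwise. With $G=G_{11}-QG_{12}^T$, least squares gives
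$$
\tilde\theta=\sum_ka_ky_k^*,\qquad a_k=G^{-1}(z_k-Qt_k).
$$
These weights satisfy $\sum_ka_k^{\otimes2}=G^{-1}$ and $\sum_ka_kz_k^T=I$. In (G) they also satisfy $\sum_ka_kt_k^T=0$.

By the choice of group sizes, $\|G_{11}/r-\hat M\|\le C\eta$. In (G),
$$
G_{22}\succeq r_0T^2I,\qquad\|G_{12}\|\le C(rS+r_0T)\le Cr_0T.
$$
Thus $\|Q\|\le C/T$ and $\|G-G_{11}\|\le Cr_0\le Cr\eta$. Using (A1) and (A4), we obtain in every scenario
$$
\|G/r-\hat M\|\le C\eta,\qquad r\operatorname{tr}G^{-1}\le\Phi_*+C\eta,\qquad\max_k\|a_k\|\le C/r. \tag{A7}
$$

*Step 4: the risk.* Put $\tilde\epsilon_k=\epsilon_k^*-\bar\epsilon(t_k)$ and $\tilde X_k=X_k^*-\bar X(t_k)$, where stars refer to the record drawn. By (A3),
$$
\tilde\theta-\theta=\sum_ka_kb(t_k)+\sum_ka_k\tilde\epsilon_k+\sum_ka_k\beta^T\tilde X_k=:I_1+I_2+I_3.
$$
Under $E^*$, the term $I_1$ is constant and $\|I_1\|\le C\Delta$. The pairs $(\tilde\epsilon_k,\tilde X_k)$ are independent and centered, with
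$$
|E^*\tilde\epsilon_k^2-\sigma^2|+\|E^*\tilde\epsilon_k\tilde X_k\|\le C\Delta.
$$
By (A6) and (A7), $rE^*\|I_3\|^2\le C\eta$. It follows that
$$
rE^*\|\tilde\theta-\theta\|^2\le Cr\Delta^2+(\sigma^2+C\Delta)\,r\operatorname{tr}G^{-1}+C\eta\le\sigma^2\Phi_*+C\eta+Cr\Delta^2.
$$
Projection onto $\Theta$ does not increase the error, and on $\mathcal E^c$ the error of $\hat\theta$ is at most $\operatorname{diam}\Theta$. Lemma 4 now gives the risk bound. Lemma 3(1) gives $\eta\to0$. ∎

### Proof of Theorem 2

We have $P(\mathcal E)\to1$, and the preceding proof shows that $\sqrt rI_1$ and $\sqrt rI_3$ tend to zero in probability. The design matrices on $K$ form a compact set with unique minimizer $M_*$, so (A5) implies $M_2\to M_*$. By (A2), (A6) and (A7), $G/r\to M_*$ in probability. The conditional covariance of $\sqrt rI_2$ therefore tends to $\sigma^2M_*^{-1}$.

The tilts and the sampling probabilities are independent of the $\epsilon_i$. Hence $E\sum_k\tilde\epsilon_k^4\le16rE\epsilon^4$, and by (A7),
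$$
\sum_kE^*\|\sqrt r\,a_k\tilde\epsilon_k\|^4=O_P(1/r).
$$
Lyapunov's theorem, applied conditionally, gives the normal limit for $\tilde\theta$. Since $\theta$ is interior, $\hat\theta=\tilde\theta$ with probability tending to one.

Let $\Pi$ be the hat matrix in Step 4 of the algorithm. Its rank is at most $2p+1$. The residual vector is $I-\Pi$ applied to the vector with entries $b(t_k)+\beta^T\tilde X_k+\tilde\epsilon_k$. The first two parts have squared norm $o_P(r)$. On $\mathcal E$ we have $E^*\|\Pi\tilde\epsilon\|^2\le C$, and Chebyshev's inequality gives $\|\tilde\epsilon\|^2/r\to\sigma^2$ in probability. The number of draws is between $r-k_0$ and $r$. So the residual mean square $\hat\sigma^2$ is consistent, and $r\hat V=\hat\sigma^2rG^{-1}\to\sigma^2M_*^{-1}$. ∎

### Proof of Theorem 3

All lower bounds use the following version of the van Trees inequality (see Gill and Levit, 1995). We may assume that a procedure requests exactly $r$ distinct records $i_1,\dots,i_r$ and returns a point of $\Theta$.

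**Lemma 5.** *Let $(O_i,\zeta_i)$ be i.i.d., with a distribution free of $\vartheta\in\mathbb R^q$. Suppose that $\zeta_i$ is square integrable and is bounded given $O_i$. Let $y_i=\vartheta^T\zeta_i+\epsilon_i$, with independent $\epsilon_i\sim N(0,\sigma^2)$, and let $J_\vartheta(o)$ be the information in $y$ given $O=o$. Give $\vartheta$ a compactly supported $C^1$ prior density $\mu$ with $j=\int\|\nabla\mu\|^2/\mu<\infty$.*

*Consider a procedure that observes all $O_i$ and estimates the first $p+1$ coordinates $\theta$ of $\vartheta$. For any $(p+1)\times q$ matrix $B$ with leading square block $A$,*
$$
rE\|\hat\theta-\theta\|^2\ge2\operatorname{tr}A-\frac1rE\sum_k\operatorname{tr}\{BJ_\vartheta(O_{i_k})B^T\}-\frac{\|B\|^2j}r. \tag{A8}
$$
*With $\psi(o)=E(\|B\zeta\|^2\mid O=o)$, we also have*
$$
rE\|\hat\theta-\theta\|^2\ge\sigma^2\Big\{2\operatorname{tr}A-\frac1rE\sum_k\psi(O_{i_k})-\frac{\sigma^2\|B\|^2j}r\Big\}. \tag{A9}
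$$

*Proof.* Given the $O_i$ and the seed, the joint density of $\vartheta$ and the requested responses is $\mu(\vartheta)\prod_kf_\vartheta(y_{i_k}\mid O_{i_k})$. Here each $i_k$ is a function of the earlier responses. Let $\mathcal S$ be the logarithmic gradient of this density in $\vartheta$.

Integration by parts in $\vartheta$ gives $E\{(\hat\theta-\theta)^TB\mathcal S\}=\operatorname{tr}A$. The response scores are martingale differences given $\vartheta$, so
$$
E\|B\mathcal S\|^2\le E\sum_k\operatorname{tr}\{BJ_\vartheta(O_{i_k})B^T\}+\|B\|^2j.
$$
Expanding $E\|\sqrt r(\hat\theta-\theta)-B\mathcal S/\sqrt r\|^2\ge0$ proves (A8).

The score of one response is $\sigma^{-2}E(\zeta\epsilon\mid O,y)$. Jensen's inequality gives $J_\vartheta(o)\preceq\sigma^{-2}E(\zeta^{\otimes2}\mid O=o)$. Applying (A8) to $\sigma^2B$ proves (A9). ∎

To prove Theorem 3, let $O_i$ contain $X_i$, $W_i$ and any replicate. Take $\zeta=z(X)$, $B=M_*^{-1}$ and a fixed smooth prior on $\Theta$ with $j<\infty$. By (2), $\psi\le\Phi_*$, and (A9) gives the result. ∎

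### Proof of Theorem 4

*Upper bounds.* Throughout $\mathcal P_n^G$ we have $Ee^{3T\|U\|}\le Ce^{CT^2}$. Hence Assumption 4 holds for $T=\lfloor c\sqrt L\rfloor$ when $c$ is small and $L$ is large.

The $t$-tilt of $F_0$ has density at most $Cq_t$. By Lemma 3(3), its function $d_0$ satisfies $d_0(S)\le C/S$. Now let $F$ belong to the class, and let $K'$ be the convex hull of its support. The coupling gives $|h_{K'}(u)-h_K(u)|\le1/L$ for unit $u$. It also changes the normalized tilting weights by a factor of at most $e^{2S/L}$. Consequently,
$$
d(S)\le e^{2S/L}d_0(S)+2/L\le C/S.
$$
Assumption 1 holds with uniform constants, and Lemma 2 gives $\Phi(K')\le\Phi_*+C/L$. Theorem 1 now yields both upper bounds, since $S\asymp L^{1/2}$ in (K) and $S\asymp L^{1/4}$ in (G).

*Two posterior inequalities.* Let $X^0\sim F_0$ and $U^0\sim N(0,\Sigma_0)$ be independent, and let $W=X^0+U^0$. Write $\langle w\rangle=1+\|w\|$ and $t=\Sigma_0^{-1}w$. The density of $X^0$ given $W=w$ lies between $cq_t$ and $Cq_t$, uniformly in $w$.

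Since $\phi$ is strictly convex and $x_0$ is interior, (2) gives $\phi(x_0)<\Phi_*$. Put $\delta=1/(2+\|t\|)$. On the set $(1-\delta)K+\delta x_0$, convexity gives $\phi\le\Phi_*-c\delta$. By a change of variables, this set has $q_t$-probability at least $2^{-p}e^{-2R}$. Thus
$$
E\{\phi(X^0)\mid W=w\}\le\Phi_*-c/\langle w\rangle. \tag{A10}
$$
Next, Lemma 3(3) gives $E(t^TX^0\mid W=w)\ge h_K(t)-C$, and $h_K(t)\ge t^Tx_0+\rho\|t\|$. Since $\Sigma_0^{-1}U^0=t-\Sigma_0^{-1}X^0$,
$$
E\{(X^0-x_0)^T\Sigma_0^{-1}U^0\mid W=w\}\ge c\langle w\rangle-C. \tag{A11}
$$

Choose $\tau=C_1\sqrt L$, with $C_1$ so large that $E[\langle W\rangle^21\{\langle W\rangle>\tau\}]\le e^{-2L}$. Suppose that $0\le\psi(w)\le C\langle w\rangle^2$. Bounding the contribution of selected records beyond $\tau$ by that of all such records gives, for every procedure,
$$
\frac1rE\sum_k\psi(W_{i_k})\le\sup_{\langle w\rangle\le\tau}\psi(w)+Ce^{-L}. \tag{A12}
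$$

*Lower bound for known covariance.* Apply (A9) with $O=W$, $\zeta=z(X^0)$, $B=M_*^{-1}$ and a fixed prior. By (A10) and (A12), the excess risk is at least $c/\tau-Ce^{-L}-C/r\ge c'L^{-1/2}$.

*Lower bound for unknown covariance.* First consider the auxiliary model
$$
W=X^0+U^0,\qquad y=\alpha+\beta^TX^0+\kappa^TU^0+\epsilon^0,\qquad\epsilon^0\sim N(0,\sigma^2), \tag{A13}
$$
with parameter $\vartheta=(\theta,\kappa)$ and $\zeta=(z(X^0),U^0)$.

Take an interior point of $\Theta$ with nonzero slope. Choose a ball $\mathcal B$ around that slope so small that $b_1^T\Sigma_0b_2\ge c$ for all $b_1,b_2\in\mathcal B$. Let $a_n=c_1(\log n)^{-3}$, with $c_1$ small. Give $(\theta,\kappa/a_n)$ a fixed smooth prior with finite information, under which $\theta\in\Theta$ and $\beta,\kappa/a_n\in\mathcal B$. Then
$$
j/r\le C/(ra_n^2)\le C/L.
$$
For $0<\lambda\le1$, define $B$ by
$$
B\zeta=M_*^{-1}z(X^0)-\lambda M_*\begin{pmatrix}-x_0^T\\ I\end{pmatrix}\Sigma_0^{-1}U^0 .
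$$
The cross term in $\|B\zeta\|^2$ is $-2\lambda(X^0-x_0)^T\Sigma_0^{-1}U^0$. By (A10) and (A11), there are $c_2,C_2>0$ such that
$$
\psi(w)\le\Phi_*-\frac{c_2}{\langle w\rangle}-2c_2\lambda\langle w\rangle+C_2\lambda+C_2\lambda^2\langle w\rangle^2.
$$
Take $\lambda=c_2/(C_2\tau)$. For $\langle w\rangle\le\tau$,
$$
\psi(w)\le\Phi_*-c_2\Big(\frac1{\langle w\rangle}+\lambda\langle w\rangle\Big)+C_2\lambda\le\Phi_*-2c_2\sqrt\lambda+C_2\lambda.
$$
By (A9) and (A12), every procedure has normalized Bayes risk at least $\sigma^2\Phi_*+cL^{-1/4}$ in (A13), for large $n$.

It remains to realize (A13), up to negligible error, inside $\mathcal P_n^G$. We move a normal component from the error to the covariate, as in the nonidentifiability construction of Reiersøl (1950). Put
$$
v=\frac{\Sigma_0\kappa}{(\kappa^T\Sigma_0\beta)^{1/2}},\qquad\sigma_1^2=\sigma^2+\kappa^T\Sigma_0\kappa-\kappa^T\Sigma_0\beta.
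$$
Then $\|v\|^2\le Ca_n$. For large $n$, we have $0<\sigma_1^2\le\sigma^2$ and $\Sigma_0-vv^T\succ0$. In model (1), take independent components
$$
X=X^0+Zv,\quad Z\sim N(0,1),\quad U\sim N(0,\Sigma_0-vv^T),\quad\epsilon\sim N(0,\sigma_1^2).
$$
The normal vector $(Zv+U,\ Zv^T\beta+\epsilon)$ has the same covariance as $(U^0,\ \kappa^TU^0+\epsilon^0)$. So $(W,y)$ has exactly the distribution (A13), with the same $\theta$.

Finally, replace $Z$ by $Z1\{Z^2\le8\log n\}$. For small $c_1$ this gives $\|X-X^0\|\le1/\log n\le1/L$, so the model belongs to $\mathcal P_n^G$. The distribution of all $n$ records changes by at most $2n^{-3}$ in total variation. The normalized risk therefore changes by $O(n^{-2})$, which completes the proof. ∎

### Proof of Theorem 5

Sufficiency follows from Theorems 1 and 3. For necessity, suppose that $Ee^{t^TU}=\infty$ for some $t$, and let $f$ be the upper semicontinuous density of $U$.

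The closed convex function $-\log f(u)-t^Tu$ has an unbounded sublevel set. Otherwise it would grow at least linearly, and the expectation would be finite. It is therefore nonincreasing along some unit direction $v$ from every starting point (Rockafellar, 1970, Theorems 8.4, 8.6 and 8.7). Thus
$$
f(u+av)\ge e^{-a\|t\|}f(u)\qquad\text{for all }u\text{ and all }a\ge0.
$$

Let $F$ be uniform on the unit ball. Lemma 1 gives $M_*=\operatorname{diag}(1,I/p)$ and $\Phi_*=1+p^2$. Write $x_v=v^Tx$ and fix $a=1/(4p)$. If $\|x\|\le1$ and $x_v>a$, then $\|x-av\|^2\le1-a^2$. The density of $X$ given $W=w$ is proportional to $f(w-x)$ on the ball. Translating the set $\{x_v>a\}$ by $-av$ gives
$$
E(1-\|X\|^2\mid W)\ge4\lambda P(X_v>a\mid W),\qquad\lambda=a^2e^{-a\|t\|}/4. \tag{A14}
$$

Define $A$ by $Az(x)=(1+\lambda x_v,\ px+\lambda x_vv/p)$, so that $\operatorname{tr}A=\Phi_*+\lambda/p$. On the ball, $x_v+x_v^2\le1/(2p)+2\cdot1\{x_v>a\}$. Hence
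$$
\begin{aligned}
2\operatorname{tr}A-\|Az(x)\|^2
&\ge\Phi_*+\frac{2\lambda}p+p^2(1-\|x\|^2)-2\lambda(x_v+x_v^2)-2\lambda^2\\
&\ge\Phi_*+\frac\lambda p-2\lambda^2+(1-\|x\|^2)-4\lambda1\{x_v>a\}.
\end{aligned}
$$
By (A14) and $\lambda\le1/(4p)$, the conditional expectation of this expression given $W$ is at least $\Phi_*+\lambda/(2p)$. Inequality (A9), with $B=A$ and a fixed prior, gives
$$
\mathcal R_F\ge\sigma^2\{\Phi_*+\lambda/(2p)\}-C/r
$$
for every $n$. ∎

### Proof of Theorem 6

Let $\dot\ell_\theta(w,y)$ be the score of $y$ given $W=w$. Uniformly in $w$ and $\theta\in\Theta$, the score is bounded by $C(1+|y|)$ and the conditional density by $Ce^{-cy^2}$. The matrix $J_\theta(w)$ depends on $w$ only through the conditional distribution of $X$. By dominated convergence, it is jointly continuous in $\theta$ and in that distribution, under the weak topology. Since $\Theta$ and the set of distributions on $K$ are compact, $J_\theta(w)$ is bounded and continuous in $\theta$, uniformly in $w$.

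Also $EJ_\theta(W)\succ0$. Indeed, if $a^T\dot\ell_\theta=0$ almost surely, then $a^TE\{z(X)\mid W\}=E(y\,a^T\dot\ell_\theta\mid W)=0$. Multiplying by $a^Tz(W)$ and taking expectations gives $E\{a^Tz(X)\}^2=0$, so $a=0$.

*Lower bound.* Fix $\theta_0\in\Theta$. Apply Lemma 1 to the closure of the set of matrices that defines $\Psi_F(\theta_0)$. The minimizer $M_0$ satisfies
$$
\operatorname{tr}\{M_0^{-2}J_{\theta_0}(W)\}\le\operatorname{tr}M_0^{-1}=\Psi_F(\theta_0)\quad\text{almost surely}.
$$
Use (A8) with $B=M_0^{-1}$ and a fixed prior supported in a small neighborhood of $\theta_0$ within $\Theta$. Let $r\to\infty$, and then shrink the neighborhood. Uniform continuity gives $\liminf\mathcal R_F\ge\Psi_F(\theta_0)$.

*Estimating functions.* Let $\varphi$ be the characteristic function of $U$. For an $\mathbb R^{p+1}$-valued trigonometric polynomial $\chi(w,y)=\sum_lc_le^{\mathrm i(s_l^Tw+u_ly)}$, define
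$$
H_\theta(w)=\sum_lc_l\frac{\varphi(s_l)}{\varphi(s_l+u_l\beta)}\exp\{\mathrm iu_l\alpha-\sigma^2u_l^2/2+\mathrm i(s_l+u_l\beta)^Tw\}.
$$
This function is real, and it and its first two $\theta$-derivatives are bounded for $\theta\in\Theta$. Conditioning on $X$ shows that $E_\theta\chi(W,y)=EH_\theta(W)$ for every $F$ and $\theta$. Differentiating gives
$$
D:=E\{\partial H_\theta(W)/\partial\theta^T\}=E_\theta(\chi\dot\ell_\theta^T).
$$

Call $(g,\chi)$ a *candidate* if $g(w)$ is a trigonometric polynomial with $\inf g>0$, and both polynomials have rational frequencies and coefficients. Enumerate the candidates. When $D$ is nonsingular, define
$$
v_\theta(g,\chi)=Eg(W)\cdot E_\theta\{\|D^{-1}\chi\|^2/g(W)\}.
$$
Such polynomials are dense in $L^2$ of any probability measure, by uniqueness of Fourier transforms. For fixed $g$, letting $\chi\to g\dot\ell_\theta$ in $L^2$ gives $v_\theta\to\operatorname{tr}\{E(gJ_\theta)/Eg\}^{-1}$. Any nonnegative integrable function of $W$ is an $L^1$ limit of squares of such polynomials plus small positive constants. Since $J_\theta$ is bounded, it follows that
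$$
\inf_{\text{candidates}}v_\theta\le\Psi_F(\theta). \tag{A15}
$$

*The procedure.* Put $b_n=\log\min(r,n/r)$. Request the first $r_2=\lceil r^{2/3}\rceil$ responses as a pilot. Let $\check\theta$ be the projection onto $\Theta$ of the corrected least squares estimate
$$
\Big[\sum_{i\le r_2}\{z(W_i)^{\otimes2}-\operatorname{diag}(0,EUU^T)\}\Big]^{-1}\sum_{i\le r_2}z(W_i)y_i,
$$
or a fixed point of $\Theta$ if the inverse does not exist. For each candidate, let $\hat D$ be the pilot average of $\partial H_\theta/\partial\theta^T$ at $\check\theta$.

Among the first $\lfloor b_n\rfloor$ candidates, retain those for which $b_n$ bounds $\|\hat D^{-1}\|$ and the supremum norms of $g$, $1/g$, $\chi$, $H_\theta$ and its first two derivatives. Estimate $v_\theta$ by $\hat v$, using $\hat D$ and pilot averages. Choose the retained candidate with the smallest $\hat v$. If none is retained, return $\check\theta$.

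Let bars now denote unweighted averages over the remaining $n-r_2$ records. Draw $r-r_2$ of these records with replacement, with probabilities proportional to $g(W_i)$. Let $A_n$ be the average of $\bar g\,\chi/g$ over the draws. Return the projection onto $\Theta$ of
$$
\theta^\dagger=\check\theta+\hat D^{-1}(A_n-\bar H_{\check\theta}).
$$

*Its risk.* Write $\tilde O(a)$ for a variable whose $L^q$ norm is at most $C_qb_n^Ca$, for every finite $q$ and uniformly in $\theta$. We have $\check\theta-\theta=\tilde O(r^{-1/3})$. This holds because $\Theta$ is bounded and $Ez(X)^{\otimes2}\succ0$, so the error is at most a constant times the deviation of the pilot moments.

Rosenthal's inequality, summed over at most $b_n$ candidates, gives
$$
\hat D-D=\tilde O(r^{-1/3}),\qquad
\bar\chi-\bar H_\theta=\tilde O(n^{-1/2}),\qquad
\partial\bar H_\theta/\partial\theta^T-D=\tilde O(n^{-1/2}).
$$
Taylor expansion of $\bar H_{\check\theta}$ therefore yields
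$$
\theta^\dagger-\theta=\hat D^{-1}(A_n-\bar\chi)+\tilde O(r^{-2/3}+n^{-1/2}).
$$
The remainder is $o(r^{-1/2})$ in $L^2$, by the choice of $b_n$. Given all records, the first term has second moment at most
$$
\frac{\bar g\cdot\overline{\|\hat D^{-1}\chi\|^2/g}}{r-r_2}=\frac{\hat v+\tilde O(r^{-1/3})}{r-r_2}.
$$

Now let $\theta_n\to\theta_0$ in $\Theta$, and fix $\delta>0$. By (A15), some fixed candidate has $v_{\theta_0}\le\Psi_F(\theta_0)+\delta$. Its $D$ and $v_\theta$ are continuous near $\theta_0$. By Markov's inequality with a high moment, outside an event of probability $o(1/r)$ this candidate is retained and has $\hat v\le\Psi_F(\theta_0)+2\delta$. The chosen candidate then satisfies the same bound. The exceptional event contributes $o(1)$ to the normalized risk, since $\Theta$ is bounded. Hence
$$
\limsup rE_{\theta_n}\|\hat\theta-\theta_n\|^2\le\Psi_F(\theta_0)+2\delta.
$$
Letting $\delta\to0$ and using compactness of $\Theta$ proves the upper bound. ∎

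## References

Ai, M., Yu, J., Zhang, H., Wang, H. (2021). Optimal subsampling algorithms for big data regressions. *Statistica Sinica* 31, 749–772.

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory* 37. arXiv:1404.1473.

Berglund, L., Garmo, H., Lindbäck, J., Zethelius, B. (2007). Correction for regression dilution bias using replicates from subjects with extreme first measurements. *Statistics in Medicine* 26, 2246–2257.

Bickel, P.J., Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Annals of Statistics* 15, 513–540.

Carroll, R.J., Ruppert, D., Stefanski, L.A., Crainiceanu, C.M. (2006). *Measurement Error in Nonlinear Models*, 2nd edn. Chapman and Hall/CRC.

Fuller, W.A. (1987). *Measurement Error Models*. Wiley.

Geary, R.C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* 47, 63–76.

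Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Ju, J., Liu, M.-Q., Wang, M., Zhao, S. (2024). Subsampling for big data linear models with measurement errors. arXiv:2403.04361.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Annals of Statistics* 2, 849–879.

Konstantinou, M., Dette, H. (2015). Locally optimal designs for errors-in-variables models. *Biometrika* 102, 951–958.

Ma, P., Mahoney, M.W., Yu, B. (2015). A statistical perspective on algorithmic leveraging. *Journal of Machine Learning Research* 16, 861–911.

MacMahon, S., Peto, R., Cutler, J., et al. (1990). Blood pressure, stroke, and coronary heart disease. Part 1. *Lancet* 335, 765–774.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika* 77, 127–137.

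Neyman, J., Scott, E.L. (1951). On certain methods of estimating the linear structural relation. *Annals of Mathematical Statistics* 22, 352–361.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.

Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Annals of Mathematical Statistics* 11, 284–300.

Wang, H., Yang, M., Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* 114, 393–405.

Wang, H., Zhu, R., Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* 113, 829–844.

Wang, Y., Yu, A.W., Singh, A. (2017). On computationally tractable selection of experiments in measurement-constrained regression models. *Journal of Machine Learning Research* 18.

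Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T., Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.
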